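# Decentralised voltage control is optimal up to a local constant in buck converter networks with a common line time constant

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how much communication and load preview can narrow the transient voltage band of a meshed network of buck converters. We use the averaged model with hard limits on currents and duty ratios. The RL lines share one time constant, possibly zero, and each converter feeds its own constant power load, which varies arbitrarily in a sufficiently wide given range. Let $W^*$ be the width of the narrowest band above a given floor that any controller can maintain, even a centralised one that knows the future loads. We prove

$$\max\{W_0,2R\}\le W^*\le\big(\sqrt{W_0}+\sqrt{KR}\big)^2,$$

provided the wider band fits inside the operating window of the converters. Here $W_0$ is a static power flow quantity and $R$ is the best constant in a linear inequality for the network. A rate-limited droop law with local measurements, started at equilibrium, achieves the upper bound up to an arbitrarily small slack. The constant $K$ depends only on single-node data and the line time constant, and not on the number of nodes, the topology or the conductances. Our value of $K$ is large, so the result is a scaling law rather than a design formula. Under a further local condition, the closed loop converges to its high-voltage equilibrium whenever the loads become constant.

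## 1. Introduction

A converter in a DC microgrid has a limited current, and its duty ratio limits how quickly that current can change. When its constant power load (CPL) exceeds its rating, it relies on its neighbours, to which it may be very strongly coupled. Baldivieso-Monasterios, Sadabadi and Konstantopoulos (2023) identified transient safety combined with voltage regulation as an open problem in this setting. They proposed a current-limiting primary layer and a distributed predictive secondary layer, analysed with quasi-stationary lines.

Later work gives further sufficient conditions for safety. It uses robust two-layer and tube designs (Michos et al., 2023, 2024), nested distributed loops (Skaga et al., 2026), and passivity under finite-energy disturbances (Monir et al., 2026). Such conditions do not say how far the certified band is from the best possible one. In particular, they leave open whether a communicating, predictive layer is needed for safety at all.

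Optimality of decentralised control is known in other settings. Meyer, Girard and Witrant (2016) characterise robust controlled invariant intervals of monotone systems and enforce them with decentralised laws. Agner and Rantzer (2024) show that decentralised anti-windup control reaches an optimal equilibrium under constant disturbances. Rantzer, Lidström and Pates (2016) find structured $H_\infty$-optimal controllers for unconstrained linear networks. These results do not cover a buck network, whose inductors destroy monotonicity and impose a slew limit. For a single converter, the voltage deviation caused by this limit is classical (Meyer, Zhang and Liu, 2008).

In this paper, we compare one decentralised law with every other controller *on the same network*. Bounds in terms of local data alone cannot do this, since the optimal band is unbounded over networks of identical converters (Example 2). Instead, we treat the existence of a good controller as information about the network. If some controller keeps a narrow band, the network must attenuate the load variations that are too fast for the converters. This forces every bounded voltage trajectory to move slowly, and slowly moving voltages can be controlled locally.

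Under Assumptions 1 and 2 below, our contributions are:

i) We bound the band of every controller from below by a static width $W_0$ and a *ripple index* $R$ (Proposition 1).

ii) We prove a Landau-type inequality for the network, with a constant independent of the graph (Propositions 2 and 3). Its proof uses the zero–two law for Markov operators.

iii) We show that if any controller can maintain a band of width $W$, a local law started at equilibrium maintains one of width $KW$, provided that this band fits in the operating window (Theorem 1 and Corollary 1). Under an additional local condition, we prove convergence for constant loads (Theorem 2).

To our knowledge, no comparison of this kind was previously available. The proofs use the full line dynamics and need no weak coupling assumption.

**Notation.** The graph has $n$ nodes, incidence matrix $\mathcal B$, and Laplacian $\mathcal L=\mathcal B^\top\operatorname{diag}(r_e^{-1})\mathcal B$. Inequalities and quotients of vectors are componentwise, $\mathbf e_i$ is a unit vector, and $\mathrm j^2=-1$. We write $\delta_s$ for the Dirac mass at $s$, $\delta=\delta_0$, and $\nabla_sf=f-f(\cdot-s)$.

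For vector signals, $\|x\|_\infty=\sup_t\max_i|x_i(t)|$, and $\|f\|_1$ is the sum of the $L^1$ norms (total masses, for measures) of the components. For a matrix kernel, $|\!|\!|Q|\!|\!|=\max_i\sum_l\|Q_{il}\|_1$, so that $\|Q*x\|_\infty\le|\!|\!|Q|\!|\!|\,\|x\|_\infty$. A kernel is *stochastic* if it is nonnegative and every row has mass one. The letter $c$ denotes absolute constants that may change from line to line.

## 2. Preliminaries

### 2.1 Modelling

For each node $i$ and line $e$,

$$
\begin{aligned}
L_i\,\tfrac{d}{dt}i_i&=-r_ii_i-v_i+E_im_i,\\
C_i\,\tfrac{d}{dt}v_i&=i_i-P_i(t)/v_i-(\mathcal B^\top i_{\mathcal E})_i,\\
L_e\,\tfrac{d}{dt}i_e&=-r_ei_e+(\mathcal Bv)_e .
\end{aligned}\tag{1}
$$

The duty ratio and the current are constrained by $m_i\in[0,1]$ and $i_i\in[0,I_i]$. A load signal is *admissible* if it is measurable and $P_i(t)\in[P_i^-,P_i^+]$. A load may exceed the rating of its own converter.

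**Assumption 1 (Lines).** There is $\tau\ge0$ with $L_e=\tau r_e$ for every line.

This holds for resistive lines, and for lines of arbitrary lengths made from one type of cable.

**Assumption 2 (Operating window and loads).** A window $[V_-,V_+]$ is fixed such that, for all $i$, $P_i^->0$ and

$$H_i:=\min\{V_-,\,E_i-V_+-r_iI_i\}>0,\qquad D_i:=\tfrac12\Big(\frac{P_i^+}{V_+}-\frac{P_i^-}{V_-}\Big)>0 .$$

Thus $H_i$ is the voltage headroom, and $2D_i$ is a current swing that load $i$ can produce anywhere in the window. We write $C$ and $D$ for the corresponding diagonal matrices.

Let $\ell(t)=\tau^{-1}e^{-t/\tau}1_{t\ge0}$, with $\ell=\delta$ if $\tau=0$. The net line current $y=\mathcal B^\top i_{\mathcal E}$ satisfies $\tau\dot y+y=\mathcal Lv$. A solution that was at rest in the past therefore satisfies $\mathcal Nv=i-P/v$, where

$$\mathcal Nx:=C\dot x+\mathcal L\,\ell*x=\ell*(\tau C\ddot x+C\dot x+\mathcal Lx).\tag{2}$$

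Since $C$ and $\mathcal L$ are symmetric,

$$f^\top*\mathcal Nx=(\mathcal Nf)^\top*x\tag{3}$$

for bounded Lipschitz $x$ and integrable $f$ of bounded variation.

Let $Z$ be the causal impulse response, so that $\mathcal NZ=\delta\,\mathrm{Id}$. It is symmetric, and its modes have transfer functions $(1+\tau s)/(\tau s^2+s+\lambda)$ with $\lambda\ge0$. Hence $Z$ is a step plus exponentially decaying terms, and $\dot Z$ is a finite measure.

### 2.2 Control structure

Choose a set point $v^*$, a half-width $\Delta>0$, and a time $T\ge\max_i2L_iI_i/H_i$. Define

$$\varphi_i(v_i)=I_i\operatorname{sat}_{[-1,2]}\Big(\frac12-\frac{3(v_i-v^*)}{2\Delta}\Big),\qquad\bar\varphi_i=\operatorname{sat}_{[0,I_i]}\varphi_i .$$

The *limiter* of node $i$ is active if $i_i=I_i$ and $\varphi_i\ge I_i$, or if $i_i=0$ and $\varphi_i\le0$. The controller is

$$m_i=\frac{v_i+r_ii_i+L_iu_i}{E_i},\qquad u_i=\begin{cases}0&\text{if the limiter is active},\\ (\varphi_i(v_i)-i_i)/T&\text{otherwise}.\end{cases}\tag{4}$$

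It measures only $v_i$ and $i_i$, and it gives $di_i/dt=u_i$. The closed loop is a locally Lipschitz system projected onto a box, so it has unique solutions while $v>0$ (Brézis, 1973).

The current constraints always hold. Since $|L_iu_i|\le2L_iI_i/T\le H_i$, we have $m_i\in[0,1]$ whenever $v_i$ is in the window. The current also has the following *ramp property*:

$$
\begin{aligned}
v_i\le v^*-\Delta\ \text{ on }[t-T,t]&\ \Longrightarrow\ i_i(t)=I_i,\\
v_i\ge v^*+\Delta\ \text{ on }[t-T,t]&\ \Longrightarrow\ i_i(t)=0 .
\end{aligned}\tag{5}
$$

### 2.3 Constraints and control objectives

**Definition 1.** A band $[a,a+W]\subseteq[V_-,V_+]$ is *attainable* if, for every admissible load signal, there are an initial state and a measurable duty ratio such that the solution of (1) satisfies $m_i\in[0,1]$, $i_i\in[0,I_i]$ and $v_i\in[a,a+W]$ for all $i$ and $t\ge0$.

The initial state and the input may depend on the entire load signal. Every band maintained by a distributed, centralised or predictive controller is therefore attainable.

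Fix a floor $a\ge V_-$, and let $W^*$ be the infimum of the attainable widths. The *static width* is the value of a convex program:

$$W_0=\min\{W:\ \exists\,w\in[a,a+W]^n,\ \ \mathcal Lw+P^+/w\le I\}.\tag{6}$$

Our constants depend on the following data:

$$
\begin{gathered}
h=\min_i\frac{L_iD_i}{E_i},\qquad\kappa=\max_i\frac{\max\{I_i,P_i^+/V_-\}}{D_i},\qquad\rho_i=\min\Big\{D_i,\frac{P_i^-}{V_+}\Big\},\\
T_L=\max_i\frac{C_iV_+}{\rho_i},\qquad\nu=\frac\tau h+\frac{\tau T_L}{h^2},\qquad S=\max\{T,h,\tau,4\sqrt{\tau T_L}\}.
\end{gathered}
$$

None of them involves the graph. Note that $\kappa\ge2$. As long as the constraints hold and $v$ is in the window,

$$|di_i/dt|\le E_i/L_i\le D_i/h,\qquad|i_i-P_i/v_i|\le\kappa D_i .\tag{7}$$

**Definition 2.** The *ripple index* $R$ is the least nonnegative constant such that

$$\|D\dot\psi\|_1\le h^{-1}\|D\psi\|_1+R\,\|\mathcal N\dot\psi\|_1\tag{8}$$

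for all $\psi\in C_c^\infty(\mathbb R;\mathbb R^n)$.

By mollification and truncation, (8) extends to every integrable $\psi$ whose derivative is integrable and of bounded variation.

## 3. Interconnection analysis

### 3.1 Limits that apply to every controller

**Lemma 1 (Bounds on the ripple index).** For all $\omega>0$ and $u\in\mathbb C^n$,

$$\Big(1-\frac1{\omega h}\Big)|Du|_1\le R\,\Big|\Big(\mathrm j\omega C+\frac{\mathcal L}{1+\mathrm j\omega\tau}\Big)u\Big|_1 .\tag{9}$$

Moreover, $0<R\le h\max_i\|D\dot Z\mathbf e_i\|_1$.

*Proof.* Apply (8) to $\chi(t/\lambda)\operatorname{Re}(ue^{\mathrm j\omega t})$, where $\chi$ is a bump function. Dividing by $\lambda$ and letting $\lambda\to\infty$ gives (9), and hence $R>0$.

For the upper bound, let $k$ be the uniform density on $[0,2h]$. Then

$$\dot\psi=\dot k*\psi+(Z-k*Z)*\mathcal N\dot\psi .$$

Here $\|\dot k\|_1=1/h$. Since $k$ has mean $h$, also $\|D(Z-k*Z)\mathbf e_i\|_1\le h\|D\dot Z\mathbf e_i\|_1$. ∎

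**Proposition 1 (Lower bound).** If $[a,a+W]$ is attainable, then $W\ge\max\{W_0,2R\}$.

*Proof.* First take $P\equiv P^+$ and a solution that stays in the band. Then $v$ and $y$ are bounded. Average the voltage equation and $\tau\dot y+y=\mathcal Lv$ over $[0,t]$. Along a sequence $t\to\infty$, the averages of $v$ converge to some $w\in[a,a+W]^n$. Jensen's inequality and $i\le I$ give $\mathcal Lw+P^+/w\le I$. Hence $W\ge W_0$.

Next take $\psi\in C_c^\infty$, which we may assume is supported in $(0,\Theta)$. Define a $\Theta$-periodic load as follows: for $s\in[0,\Theta)$, set $P_i(-s)=P_i^+$ if $\dot\psi_i(s)\ge0$, and $P_i(-s)=P_i^-$ otherwise. Let $v$ be a corresponding solution in the band. Put $x=v-(a+W/2)\mathbf 1$, extended as a constant to $t<0$. The effect of the initial line currents decays, so $\mathcal Nx=i-P/v+o(1)$ as $t\to\infty$.

Put $\bar d_i=P_i^+/V_+-D_i=P_i^-/V_-+D_i$. At the times $t_k=k\Theta$, $k\ge1$,

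$$\dot\psi_i(s)\,\big(P_i/v_i-\bar d_i\big)(t_k-s)\ge D_i|\dot\psi_i(s)| .$$

Integrate this inequality and use $\int\dot\psi=0$, (3) and (7):

$$
\begin{aligned}
\|D\dot\psi\|_1&\le\big(\dot\psi^\top*(P/v)\big)(t_k)\\
&=\big(\psi^\top*\tfrac{di}{dt}\big)(t_k)-\big((\mathcal N\dot\psi)^\top*x\big)(t_k)+o(1)\\
&\le h^{-1}\|D\psi\|_1+\tfrac W2\|\mathcal N\dot\psi\|_1+o(1).
\end{aligned}
$$

Letting $k\to\infty$ shows that $R\le W/2$. ∎

### 3.2 Bounded trajectories move slowly

Let $\mathcal X(M)$ be the set of Lipschitz signals $x$, defined on $\mathbb R$ or on a half-line $(-\infty,t_1]$, that satisfy

$$\|x\|_\infty\le M,\qquad\|D^{-1}\mathcal Nx\|_\infty\le\kappa .$$

Write $\operatorname{osc}(x)=\sup_{0\le s\le2S}\|\nabla_sx\|_\infty$. We aim to bound $\operatorname{osc}(x)$ by a multiple of $\sqrt{RM}$. The first step removes the high frequencies, including the ringing of the lines.

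Fix once and for all a real Schwartz function $k$ whose Fourier transform equals $1$ on $[-1,1]$ and vanishes outside $[-2,2]$. Put

$$\Omega=\frac2h\int|t\,k(t)|\,dt,\qquad k_1(t)=\Omega k(\Omega t),\qquad k_2(t)=2\Omega k(2\Omega t).$$

Then $k_1*k_2=k_1$ and $\int|t\,k_1(t)|\,dt=h/2$. Also $\|k_2^{(m)}\|_1\le ch^{-m}$ for $m=0,1,2$.

**Lemma 2 (High frequencies).** Every bounded Lipschitz $x$ on $\mathbb R$ satisfies

$$\|x-k_2*x\|_\infty\le cR\,\|D^{-1}\mathcal Nx\|_\infty .$$

*Proof.* The function $f=(Z-k_2*Z)\mathbf e_i$ is integrable and of bounded variation. It satisfies $k_1*f=0$ and $\mathcal Nf=(\delta-k_2)\mathbf e_i$.

Let $g(t)=1_{t\ge0}-\int_{-\infty}^tk_1$. Then $\dot g=\delta-k_1$ and $\|g\|_1\le h/2$. So $\psi=g*f$ has derivative $f$, and (8) gives

$$\|Df\|_1\le\tfrac12\|Df\|_1+R(1+\|k\|_1).$$

Thus $\|Df\|_1\le cR$. Finally, $(x-k_2*x)_i=f^\top*\mathcal Nx$ by (3). ∎

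For the low frequencies, we use an auxiliary resistive network with shunt conductances $G=D/(12R)$. Its impulse response is

$$Y(t)=e^{-tC^{-1}(\mathcal L+G)}C^{-1}1_{t\ge0}.$$

It is symmetric, nonnegative and exponentially decaying. The kernel $\Pi=YG$ is stochastic, because $(\mathcal L+G)^{-1}G\mathbf 1=\mathbf 1$.

Put $\mu=\max_iC_i/D_i$, so that $\mu V_+\le T_L$, and put $\sigma^2=48\tau\mu R$. Let $\beta$ be the symmetric triangular density on $[-\sigma,\sigma]$, with $\beta=\delta$ if $\tau=0$. Then $Q=\beta*\Pi$ is stochastic.

**Lemma 3 (Overlap).** For $0<s\le h/2$, we have $|\!|\!|\nabla_sQ|\!|\!|\le1$.

*Proof.* Let $Y_i=Y\mathbf e_i$. By symmetry, $GY_i$ is the transpose of row $i$ of $\Pi$. Hence $\|GY_i\|_1=1$ and $\|CY_i\|_1\le12R\mu$. By (2),

$$\mathcal N(\beta*Y_i)=\ell*\big(\beta\,\mathbf e_i-\beta*GY_i+\tau\ddot\beta*CY_i\big).$$

The last term is absent if $\tau=0$, and otherwise $\|\ddot\beta\|_1=4/\sigma^2$. In both cases, $\|\mathcal N(\beta*Y_i)\|_1\le3$.

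Now take $\psi=1_{[0,s]}*\beta*Y_i$. Then $\dot\psi=\nabla_s(\beta*Y_i)$, $\|D\psi\|_1=12Rs$, and $\|\mathcal N\dot\psi\|_1\le6$. Inequality (8) becomes

$$12R\sum_l\|\nabla_sQ_{il}\|_1\le12Rs/h+6R\le12R.\qquad∎$$

Any stochastic kernel satisfies $|\!|\!|\nabla_sQ|\!|\!|\le2$. The zero–two law (Ornstein and Sucheston, 1970; Foguel, 1971) says that an improvement on this bound is amplified by iteration. We prove the version we need, using the splitting idea of Mineka (1973).

**Lemma 4 (Amplification).** If $Q$ is an integrable stochastic kernel with $|\!|\!|\nabla_sQ|\!|\!|\le1$, then for all $N\ge0$,

$$|\!|\!|\nabla_sQ^{*N}|\!|\!|\le3/\sqrt{N+1}.$$

*Proof.* Every row of the entrywise minimum $\min\{Q,Q(\cdot+s)\}$ has mass at least $1/2$. Normalising the rows gives a stochastic kernel $U$ with $U/2\le Q$ and $U(\cdot-s)/2\le Q$. With $b=(\delta+\delta_s)/2$, we can therefore write

$$Q=\tfrac12\,b*U+\tfrac12U',$$

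where $U'$ is stochastic. The scalar measure $b$ commutes with both kernels. Hence

$$Q^{*N}=\sum_{m=0}^N\binom Nm2^{-N}\,b^{*m}*U_m$$

with each $U_m$ stochastic. By unimodality of the binomial coefficients,

$$\|\nabla_sb^{*m}\|_1=2^{1-m}\binom m{\lfloor m/2\rfloor}\le\frac2{\sqrt{m+1}} .$$

The claim follows from Jensen's inequality and $\sum_m\binom Nm2^{-N}(m+1)^{-1}\le2/(N+1)$. ∎

**Proposition 2 (Network Landau inequality).** There is an absolute constant $c_1\ge4$ with the following property. Put $K_0=c_1\kappa(1+\nu)(S/h)^2$. If $0<M\le V_+$ and $x\in\mathcal X(M)$ is defined on $\mathbb R$, then

$$\operatorname{osc}(x)\le\sqrt{K_0RM}.$$

*Proof.* Put $A=\kappa(1+\nu)R$. If $A\ge M$, the bound $\operatorname{osc}(x)\le2M$ suffices, so assume $A<M$.

Let $p=\mathcal Nx$ and $z=k_2*x$. Then $\|z\|_\infty\le cM$ and $\|\ddot z\|_\infty\le cM/h^2$. By Lemma 2, $\|x-z\|_\infty\le cA$. From (2),

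$$C\dot z+\mathcal Lz=(k_2+\tau\dot k_2)*p-\tau C\ddot z .$$

Since $\mu M\le T_L$, this gives $\|D^{-1}(C\dot z+\mathcal Lz)\|_\infty\le c\kappa(1+\nu)$. As $z$ is bounded, it equals $Y*(C\dot z+\mathcal Lz+Gz)$. Therefore

$$\|z-\Pi*z\|_\infty=\|\Pi*G^{-1}(C\dot z+\mathcal Lz)\|_\infty\le cA .$$

By the symmetry of $\beta$, we also have $\|z-\beta*z\|_\infty\le\sigma^2\|\ddot z\|_\infty\le c\nu R$. Thus $q=z-Q*z$ satisfies $\|q\|_\infty\le cA$.

For every $N\ge1$,

$$z=Q^{*N}*z+\sum_{m=0}^{N-1}Q^{*m}*q .$$

Lemmas 3 and 4 then give, for $s\le h/2$,

$$\|\nabla_sz\|_\infty\le c\big(M/\sqrt N+A\sqrt N\big).$$

With $N=\lceil M/A\rceil$, the right side is at most $c\sqrt{AM}$. Any lag up to $2S$ is a sum of at most $5S/h$ such lags. Adding $2\|x-z\|_\infty\le c\sqrt{AM}$ completes the proof. ∎

Inductive lines violate the maximum principle. The next lemma restores it, up to a small error, for a time average. Let $\gamma$ be the symmetric triangular density on $[0,S]$, and put $\bar x=\gamma*\ell*x$.

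**Lemma 5 (Averaging).** Let $x$ be bounded and Lipschitz on $\mathbb R$ or on $(-\infty,t_1]$. Suppose $\operatorname{osc}(x)\le\eta$, and put $p=\mathcal Nx$. Then $\|x-\bar x\|_\infty\le2\eta$, and for all $i$ and $t$,

$$|x_i(t')-\bar x_i(t)|\le3\eta\quad\text{for }t'\in[t-2S,t],\tag{10}$$

$$\big|\big(C\dot{\bar x}+\mathcal L\bar x-\gamma*p\big)_i(t)\big|\le\frac{\rho_i\eta}{2V_+}.\tag{11}$$

*Proof.* For every $s\ge0$, we have $\|\nabla_sx\|_\infty\le\eta(1+s/(2S))$. The density $\gamma*\ell$ has mean $S/2+\tau\le3S/2$. This gives $\|x-\bar x\|_\infty\le2\eta$, and (10) follows.

The signal $\xi=\ell*x$ satisfies $\tau C\ddot\xi+C\dot\xi+\mathcal L\xi=p$ and $\operatorname{osc}(\xi)\le\eta$. So the left side of (11) equals $\tau C_i|\ddot\gamma*\xi_i|$. Since $\ddot\gamma=4S^{-2}(\delta-2\delta_{S/2}+\delta_S)$, this is at most $8\tau C_i\eta/S^2$. Now use $S^2\ge16\tau T_L$. ∎

Proposition 2 involves the future of $x$. For an invariance argument, we need a version that involves only its past.

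**Proposition 3 (Causal inequality).** If $0<M\le V_+$ and $x\in\mathcal X(M)$ is defined on $(-\infty,t_1]$, then

$$\operatorname{osc}(x)\le24\sqrt{K_0RM}.$$

*Proof.* Put $\varepsilon=\sqrt{K_0R/M}$. If $\varepsilon>1/12$, the bound $2M$ suffices, so assume $\varepsilon\le1/12$.

Extend $x$ beyond $t_1$ by solving $\mathcal Nx=-Dx/M$. With $\xi=\ell*x$, the energy $\frac12x^\top Cx+\frac\tau2\xi^\top\mathcal L\xi$ has derivative $-x^\top Dx/M-\xi^\top\mathcal L\xi\le0$. The extension is therefore bounded and Lipschitz.

Let $M'=\max\{M,\|x\|_\infty\}$. Then $(M/M')x\in\mathcal X(M)$, and Proposition 2 gives $\operatorname{osc}(x)\le\eta:=\varepsilon M'$.

By (10), $|\bar x_i(t)|\le M+3\eta$ for $t\le t_1+S$. Suppose $\max_i|\bar x_i|$ first reaches $M+4\eta$ at a later time $t$, say with $\bar x_i(t)=M+4\eta$. Then $(C\dot{\bar x}+\mathcal L\bar x)_i(t)\ge0$. However, (10) gives $x_i\ge M+\eta$ on $[t-S,t]$, so by (11),

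$$(C\dot{\bar x}+\mathcal L\bar x)_i(t)\le-\frac{D_i(M+\eta)}M+\frac{D_i\eta}{2V_+}<0 .$$

This is a contradiction, and the negative case is symmetric.

Hence $M'\le M+6\eta\le M+M'/2$. It follows that $M'\le2M$ and $\operatorname{osc}(x)\le2\varepsilon M$. ∎

## 4. Decentralised voltage regulation

### 4.1 Constraint satisfaction

For a constant load $P$, the equilibrium voltages of (1), (4) are the positive zeros of

$$F(v)=\bar\varphi(v)-\mathcal Lv-P/v .$$

If one of them dominates all the others componentwise, we denote it by $v^P$ and call the corresponding state the *high-voltage equilibrium*.

**Proposition 4 (Invariance).** Let $w$ attain the minimum in (6), let $\eta>0$, and put

$$v^*=a+W_0+\Delta+7\eta,\qquad B=W_0+2\Delta+14\eta .$$

Suppose $a+B\le V_+$, and suppose $\operatorname{osc}(x)\le\eta$ for every $x\in\mathcal X(B/2)$ defined on a half-line. Then $v^P$ exists for every constant admissible load. A solution of (1), (4) that starts at any of these equilibria satisfies, under every admissible load signal,

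$$w+2\eta\mathbf 1<v(t)<(a+B-\eta)\mathbf 1\qquad\text{for all }t\ge0 .$$

The proof uses only that $w\in[a,a+W_0]^n$ satisfies the inequality in (6), and not its minimality.

*Proof.* *Equilibria.* The field $F$ is cooperative. It satisfies $F(w+7\eta\mathbf 1)\ge0$ and $F((v^*+\Delta)\mathbf 1)<0$. At a node where a positive zero of $F$ is largest, we have $\bar\varphi_i\ge P_i/v_i>0$. So every positive zero lies below $(v^*+\Delta/3)\mathbf 1$.

By the comparison principle (Smith, 1995), the solution of $\dot v=F(v)$ starting at $(v^*+\Delta)\mathbf 1$ decreases to the greatest zero $v^P$. Moreover,

$$w+7\eta\mathbf 1\le v^P\le(v^*+\Delta)\mathbf 1 .$$

*Transients.* Extend the closed-loop solution to $t<0$ by its initial equilibrium. Let $t_1\ge0$ be any time up to which $v$ stays in $[a,a+B]^n$. By (7), the signal $v-(a+B/2)\mathbf 1$ belongs to $\mathcal X(B/2)$ on $(-\infty,t_1]$. Thus $\operatorname{osc}(v)\le\eta$ there, and Lemma 5 applies with $p=i-P/v$. We claim that

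$$w+4\eta\mathbf 1<\bar v(t)<(v^*+\Delta+4\eta)\mathbf 1\qquad\text{for }t\le t_1 .\tag{12}$$

This holds for $t\le0$. Suppose it first fails at time $t$ and node $i$.

If $\bar v_i(t)=v^*+\Delta+4\eta$, then $(C\dot{\bar v}+\mathcal L\bar v)_i(t)\ge0$. By (10), $v_i>v^*+\Delta$ on $[t-2S,t]$. By (5), $i_i=0$ on $[t-S,t]$, so $(\gamma*p)_i(t)\le-\rho_i$. Since $\eta<V_+$, this contradicts (11).

If $\bar v_i(t)=w_i+4\eta$, then $\bar v-w$ is smallest at node $i$ and $\dot{\bar v}_i(t)\le0$. Therefore

$$(C\dot{\bar v}+\mathcal L\bar v)_i(t)\le(\mathcal Lw)_i .$$

By (10), $w_i+\eta\le v_i\le w_i+7\eta\le v^*-\Delta$ on $[t-2S,t]$. By (5), $i_i=I_i$ on $[t-S,t]$. Hence

$$(\gamma*p)_i(t)\ge I_i-\frac{P_i^+}{w_i+\eta}\ge(\mathcal Lw)_i+\frac{P_i^+\eta}{w_i(w_i+\eta)}\ge(\mathcal Lw)_i+\frac{\rho_i\eta}{V_+}.$$

This again contradicts (11), so (12) holds.

Since $\|v-\bar v\|_\infty\le2\eta$, the stated bounds hold up to time $t_1$. They lie strictly inside $[a,a+B]$, so $v$ never reaches the boundary of that band. ∎

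The fact that a CPL draws less current at a higher voltage is useful in this proof: it provides the margin that absorbs the error due to line inductance. We can now prove the main result. Put

$$K=56448\,K_0=c\,\kappa\,(1+\nu)\,(S/h)^2 .$$

**Theorem 1 (Optimal band).** Suppose Assumptions 1 and 2 hold and $W_0<\infty$. Put

$$B=\big(\sqrt{W_0+2\Delta}+\sqrt{KR}\big)^2,$$

and let the set point satisfy

$$a+\tfrac12(B+W_0)\le v^*\le V_+-\tfrac12(B-W_0).\tag{13}$$

Then the high-voltage equilibrium exists for every constant admissible load. Start the closed loop (1), (4) at any of these equilibria. Under every admissible load signal, and for all $i$ and $t\ge0$,

$$m_i\in[0,1],\qquad i_i\in[0,I_i],\qquad v^*-\tfrac12(B+W_0)\le v_i\le v^*+\tfrac12(B-W_0).$$

In particular, if $a+(\sqrt{W_0}+\sqrt{KR})^2<V_+$, then

$$\max\{W_0,2R\}\le W^*\le\big(\sqrt{W_0}+\sqrt{KR}\big)^2 .\tag{14}$$

*Proof.* Adding a nonnegative constant to $w$ preserves the inequality in (6). We may therefore raise $a$ and $w$ together, keeping the same number $W_0$, until $v^*=a+(B+W_0)/2$. Then $a+B\le V_+$ by (13).

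Put $\eta=(B-W_0-2\Delta)/14$, so that $v^*$ and $B$ have the form required by Proposition 4. Since $K=14^2\cdot288\,K_0$,

$$14\eta=\sqrt{KR}\,\big(\sqrt B+\sqrt{W_0+2\Delta}\big)\ge\sqrt{KRB}=14\cdot24\sqrt{K_0RB/2}.$$

Proposition 3 thus supplies the remaining hypothesis of Proposition 4, which gives the voltage bounds. The current and duty ratio constraints follow from Section 2.2.

For (14), take $v^*=a+(B+W_0)/2$ with $\Delta$ small, so that $[a,a+B]$ is attainable. Then let $\Delta\to0$ and apply Proposition 1. ∎

**Corollary 1 (Price of decentralisation).** Suppose Assumptions 1 and 2 hold, $[a,a+W]$ is attainable, and $a+KW\le V_+$. Choose $v^*=a+KW/2$ and $\Delta\le W/2$. Started at a high-voltage equilibrium, the controller (4) keeps every voltage in $[a,a+KW]$ and respects all current and duty ratio limits, under every admissible load signal.

*Proof.* Proposition 1 gives $W_0\le W$ and $R\le W/2$. Since $K\ge27$,

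$$B+W_0\le\big(3+2\sqrt K+K/2\big)W\le KW .$$

So (13) holds, and the band in Theorem 1 is contained in $[a,a+KW]$. ∎

The controller in Corollary 1 needs no knowledge of the graph, the conductances or the loads.

**Remark 1 (Secondary layers).** The transient part of Proposition 4 uses only the current limits, the ramp property (5) and the initial equilibrium. A secondary layer may therefore change $\varphi_i$ during operation, for instance to share current, without affecting the voltage bounds. It must keep $\varphi_i\in[-I_i,2I_i]$ and act only where $|v_i-v^*|<\Delta$.

**Remark 2 (Size of the constant).** We have not optimised $c$, and it is far too large for design. The constant $K$ also grows with the spread $T/h$ of converter speeds and with $\tau T_L/h^2$. The theorem is thus informative for fast converters and short line time constants.

Its hypothesis can be met on every network with $a+W_0<V_+$. Scale all $L_i$ and $T$ by $\epsilon$, and $\tau$ by $\epsilon^2$. Then $K$ stays bounded. The modal form of $Z$ shows that $\|D\dot Z\mathbf e_i\|_1$ also stays bounded, so $R\to0$ by Lemma 1.

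For a given network, one can avoid $K$ altogether. By (3), $\nabla_sx=(\nabla_sZ)*\mathcal Nx$, so Proposition 4 applies with the computable value $\eta=\kappa\sup_{s\le2S}|\!|\!|\nabla_sZD|\!|\!|$.

### 4.2 Closed-loop convergence

The next proof adapts the energy of gradient systems with Hessian damping (Alvarez et al., 2002) to the line dynamics and the limiter.

**Theorem 2 (Convergence).** In addition to the hypotheses of Theorem 1, suppose

$$\tau\le T<\min_i\frac{C_iV_-^2}{P_i^+}.$$

If the load equals a constant $P$ after some time $t_0$, then the solution in Theorem 1 converges to the high-voltage equilibrium for $P$. At that equilibrium, each converter either delivers $I_i$ or regulates its voltage to within $\Delta/3$ of $v^*$.

*Proof.* Let $w$ and $\eta$ be as in the proof of Theorem 1, and put $\xi=\ell*v$. Write $T\,di/dt=\varphi(v)-i-\zeta$, where $\zeta_i=\varphi_i-\bar\varphi_i$ when the limiter is active and $\zeta_i=0$ otherwise.

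For $t>t_0$, the derivative $\dot v$ is bounded and Lipschitz. Applying $1+T\,d/dt$ to the voltage equation gives

$$TC\ddot v+\Gamma\dot v+\mathcal Lv+(T-\tau)\mathcal L\dot\xi+P/v-\varphi(v)=-\zeta ,$$

where $\Gamma=\operatorname{diag}(C_i-TP_i/v_i^2)$ is uniformly positive definite. The function

$$\mathcal H=\tfrac T2\dot v^\top C\dot v+\tfrac12v^\top\mathcal Lv+\tfrac{\tau(T-\tau)}2\dot\xi^\top\mathcal L\dot\xi+\sum_i\Big(P_i\ln v_i-\int_{v^*}^{v_i}\varphi_i\Big)$$

is bounded along the solution. Using $\dot v=\dot\xi+\tau\ddot\xi$, we obtain

$$\dot{\mathcal H}=-\dot v^\top\Gamma\dot v-(T-\tau)\dot\xi^\top\mathcal L\dot\xi-\zeta^\top\dot v .$$

To bound the last term, let $\Xi_i(v)=\int_{v^*}^v(\varphi_i-\bar\varphi_i)$. This function is nonpositive, and it vanishes for $|v-v^*|\le\Delta/3$. Fix $t_2>t_0$. Within $(t_0,t_2)$, the signal $\zeta_i$ vanishes outside the open intervals on which $|v_i-v^*|>\Delta/3$.

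On each such interval, once the limiter becomes active it stays active until the right endpoint. The integral of $\zeta_i\dot v_i$ over the interval is therefore at least the value of $\Xi_i(v_i)$ at that endpoint. This value is zero unless the endpoint is $t_2$. Hence $\int_{t_0}^{t_2}\zeta^\top\dot v$ is bounded below uniformly in $t_2$.

It follows that $\dot v\in L^2$, and so $\dot v\to0$ by Barbalat's lemma. Consequently $\xi-v\to0$. Each current equation is an exponential contraction with rest point $\bar\varphi_i(v_i)$ and a slowly varying input, so also $i-\bar\varphi(v)\to0$. Every limit point $\hat v$ of $v$ is therefore a zero of $F$. By Proposition 4, $w+2\eta\mathbf 1\le\hat v\le v^P$.

It remains to show that $\hat v=v^P$. Each $F_i$ is concave on $\{0<v\le(v^*+\Delta/3)\mathbf 1\}$. This set contains all the zeros and also the point $w'=w+\eta\mathbf 1$, at which $F(w')>0$. Let $\lambda\in[0,1]$ be maximal such that

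$$v^\lambda:=w'+\lambda(v^P-w')\le\hat v .$$

If $\lambda<1$, then $F(v^\lambda)>0$ by concavity, and $v_i^\lambda=\hat v_i$ for some $i$. Cooperativity then gives $F_i(\hat v)\ge F_i(v^\lambda)>0$, which is impossible. So $\hat v=v^P$.

The converter and line currents converge with $v$. The last assertion follows from $i=\bar\varphi(v^P)$ and $v^P<(v^*+\Delta/3)\mathbf 1$. ∎

## 5. Examples

**Example 1 (One converter).** Here $\mathcal N=C\,d/dt$. The inequality $\|\dot\psi\|_1^2\le2\|\psi\|_1\|\ddot\psi\|_1$ (Stein, 1957) gives $R\le Dh/(2C)$. Long triangular wave trains with unit slope and amplitude $h$ show that equality holds. Proposition 1 then reads $W^*\ge LD^2/(CE)$, which has the form of the classical slew-rate limit.

**Example 2 (Identical converters on two graphs).** Take identical converters and load ranges with $I\ge P^+/a$, joined by resistive lines of conductance $g$. Then $W_0=0$, and $K$ is the same for every graph.

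On the complete graph,

$$CZ(t)=J+e^{-ngt/C}(\mathrm{Id}-J),\qquad J=\mathbf 1\mathbf 1^\top/n .$$

Lemma 1 gives $R\le3Dh/C$ for all $n$ and $g$.

Now take the complete binary tree of depth $m\ge4$. Put $\omega=2/h$ and $g=\omega C\sqrt m$, and choose $\theta\in(-\pi/2,0)$ with $\sin\theta=-m^{-1/2}$. Let $u=2^{-k}e^{\mathrm j\theta k}$ on the levels $2\le k\le m-2$, and $u=0$ elsewhere. Then $|u|_1=m-3$.

Away from the ends of this range,

$$(\mathrm j\omega C+\mathcal L)u=3g(1-\cos\theta)\,u,\qquad 3g(1-\cos\theta)\le3g/m .$$

The end levels contribute at most $cg$ to the norm. So (9) gives $R\ge c\,(Dh/C)\sqrt m$ with $c>0$.

Thus no controller can keep the band bounded over all networks of these converters. On each network for which the window condition holds, the same local law is still within the same factor of the optimum.

## 6. Conclusions

We have determined, up to a constant built from local data, the narrowest voltage band that can be maintained in a buck converter network with constant power loads. It is governed by the static width $W_0$ and the ripple index $R$. Within the operating window, communication and load preview improve on a rate-limited droop law by at most that constant, whatever the size, topology and coupling strength of the network.

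The proof needs a common line time constant and a fluctuating load at every converter. Whether the result survives without these assumptions, and how small the constant can be made, remain open.
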